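# Two-layer networks on infinite-dimensional data: a short proof of the mean-field optimization guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishikawa, Suzuki, Nitanda and Wu showed that two particle methods globally optimize a KL-regularized two-layer network whose input lies in a Hilbert space. Their strongest result is the exponential convergence of Particle Stochastic Dual Coordinate Ascent (P-SDCA). Its proof compares three dual trajectories and imports a weak convergence theorem for discretized stochastic PDEs. We give a short proof that follows the actual iterates alone, using one inequality for an inexact coordinate step and one power series expansion of the particle weights. We also prove the required sampling bound directly, from a scalar linear recursion and the log-Sobolev inequality. The same tools give the polynomial rate of Particle Dual Averaging (PDA).

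## 1 Introduction

Regression on curves and classification of graphs both lead to neural networks with inputs in an infinite-dimensional space. In the mean-field regime, training such a two-layer network is a convex problem over the distribution of a single neuron. An algorithm, however, has only finitely many particles, time steps and coordinates, and a convergence proof must account for all three approximations.

In finite dimensions this was done by Nitanda et al. (2021) for PDA and by Oko et al. (2022) for P-SDCA. Nishikawa et al. (2022), hereafter NSNW, extended both methods to Hilbert spaces. We use the numbering of their submitted version. Our main target is their Theorem 7, the exponential convergence of P-SDCA.

Their proof introduces two auxiliary runs of the algorithm, one with exact Gibbs expectations and one with exact expectations under the sampler's law. It compares the three runs by Gronwall arguments, and transfers the result to objective values using lemmas of Oko et al. (2022). The sampling error comes from Muzellec et al. (2022), who combine a minorization argument with the weak error analysis of Bréhier and Kopec (2017).

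**Our contributions.** We analyze the same algorithms without these ingredients.

- We prove the P-SDCA guarantee from two elementary lemmas (Theorem 5, Appendix C). No auxiliary dual trajectory or strong duality theorem is needed. The required sampling accuracy depends exponentially on the resampling interval, where NSNW have a double exponential.
- We prove the dimension-free sampling bound from textbook inequalities (Theorem 2, Appendix A). The exponent improves from $1/2-\kappa$ to $1/2$.
- We give a brief proof of the PDA guarantees (Theorems 3 and 4, Appendix B). The main theorem does not depend on this part.

**Other related works.** The exact case of our coordinate inequality is due to Shalev-Shwartz and Zhang (2012). Tappenden et al. (2013) carry additive errors through coordinate descent, and Devolder et al. (2014) observe that evaluating a gradient at a shifted point costs the square of the shift. Our sampling proof applies the entropy computation of Vempala and Wibisono (2019) to a process of the kind that Jentzen and Kurniawan (2015) call a semilinear integrated counterpart. For PDA we use the usual exponential weights potential (Cesa-Bianchi and Lugosi, 2006) and a martingale argument in the manner of Kakade and Tewari (2008). Nitanda et al. (2023) and Lavigne (2026) analyze entropic fictitious play and conditional gradient methods, which are different algorithms. We know of no earlier simplification of the P-SDCA proof.

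## 2 Two-layer network with Hilbert space input

**Neural network model.** Let $\mathcal H$ have orthonormal basis $(e_j)_{j\ge0}$. Inputs $x$ are orthogonal to $e_0$, and the neuron with parameter $\theta\in\mathcal H$ is
$$h(\theta,x)=\sigma_1(\langle\theta,e_0\rangle)\,\sigma_2(\langle\theta,x\rangle).$$

**Notations.** Let $T_Ke_j=\mu_je_j$, where $\mu_j>0$ and $\mu_1\ge\mu_2\ge\cdots$. Put $A=\lambda_1T_K^{-1}$ and $\nu=N(0,A^{-1})$, and define the weak norm $\|v\|_-^2=\sum_j\mu_jv_j^2$. We write $\rho(f)=\int f\,d\rho$. For bounded $G$, the probability measure proportional to $e^{-G}\rho$ is denoted by $\rho^G$.

**Objective.** With $\lambda>0$ standing for the parameter $\lambda_2$ of NSNW, the objective is
$$\mathcal L(\pi)=\mathbb E_{(x,y)}\,\ell\big(\pi(h(\cdot,x)),y\big)+\lambda\,\mathrm{KL}(\pi\|\nu).$$
The following conditions are in force throughout. A prime on $\ell$ denotes the derivative in its first argument.

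**Assumption 1.**

- **(A1)** $\sum_j\mu_j<\infty$.
- **(A2)** $\ell(\cdot,y)$ is convex and 1-smooth, and $|\ell'(z,y)|\le4$ for $|z|\le1$.
- **(A3)** $\sigma_1,\sigma_2$ and their first two derivatives are bounded by $b$, and $|h|\le1$.
- **(A4)** Every input satisfies $\sum_jx_j^2/\mu_j\le B^2$.

**Remark.** These conditions follow from Assumption 2 of NSNW together with their normalization $|h|\le1$. They use that normalization in the proof of their Lemma 24, and the P-SDCA step size is calibrated to it.

**Three standard facts.** For bounded $G$, the definition of relative entropy and Hoeffding's lemma give, respectively,
$$\pi(G)+\mathrm{KL}(\pi\|\rho)=\mathrm{KL}(\pi\|\rho^G)-\log\rho(e^{-G}),\tag{1}$$
$$-\log\rho(e^{-G})\ge\rho(G)-\tfrac12\|G\|_\infty^2.\tag{2}$$
If $\hat\rho$ is the empirical measure of $M$ independent draws from $\rho$, and $|f|\le1$, then $\xi=(\hat\rho-\rho)(f)$ satisfies
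$$\|\xi\|_{L^q}\le\sqrt{q/M}\qquad(q\ge2).\tag{3}$$
Indeed, (2) gives $\mathbb Ee^{\pm t\xi}\le e^{t^2/(2M)}$. Now take expectations in $|\xi|^q\le(q/(et))^q(e^{t\xi}+e^{-t\xi})$ with $t=\sqrt{qM}$.

## 3 Sampling with the infinite-dimensional Langevin algorithm

Both methods sample from measures $\nu^G$ whose potential is a finite sum
$$G=\sum_ic_i\,h(\cdot,x_i),\qquad\sum_i|c_i|\le4/\lambda.\tag{4}$$
Let $P_N$ be the projection onto $\mathcal H_N=\mathrm{span}\{e_0,\dots,e_N\}$. The sampler starts from $X_0\sim N(0,P_NT_K)$ and iterates
$$X_{k+1}=X_k-\eta\big(AX_{k+1}+P_N\nabla G(X_k)\big)+\sqrt{2\eta}\,\zeta_k,\tag{5}$$
where $0<\eta\le1$ and the $\zeta_k$ are independent standard Gaussian vectors in $\mathcal H_N$.

**Theorem 2.** *There is a constant $C$, depending only on $b$, $B$ and $(\mu_j)$, such that the following holds with $K=C(1+\lambda_1^{-1})e^{C/\lambda}$. If $G$ has the form (4), $|\phi|\le1$, and $\phi$ is 1-Lipschitz for $\|\cdot\|_-$, then*
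$$\big|\mathbb E\phi(X_k)-\nu^G(\phi)\big|\le K\big(e^{-\eta k/K}+\sqrt\eta+\sqrt{\mu_{N+1}}\big).\tag{6}$$
*Moreover, $(\mathbb E\|X_k\|_-^2)^{1/2}\le K':=C(1+\lambda_1^{-1})(1+\lambda^{-1})$.*

The proof is in Appendix A. This theorem supplies the sampling estimates for which NSNW use their Theorems 3 and 25. The shortcut is possible because, by (A4), the neurons and their gradients are Lipschitz in the weak norm.

## 4 Particle Dual Averaging

**Algorithm description.** Put $V_t=(t+1)(t+2)/2$. In round $t$ the method holds $M$ particles with empirical measure $\hat\rho_t$. It draws a fresh example $(x_t,y_t)$ and sets
$$f_t=\ell'\big(\hat\rho_t(h(\cdot,x_t)),y_t\big)\,h(\cdot,x_t),\qquad G_t=\frac1{\lambda V_t}\sum_{s\le t}sf_s,\qquad\pi_{t+1}=\nu^{G_t}.$$
The next particles are $M$ independent outputs of (5) with potential $G_t$. Let $\rho_{t+1}$ be their law given the past. After $T$ rounds the method returns $\hat\rho_{\hat t}$, where $\hat t=t\in\{2,\dots,T+1\}$ with probability $p_t=2t/(T(T+3))$.

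**Convergence analysis.** The sampling error $\epsilon_t=\sup_x|(\rho_t-\pi_t)(h(\cdot,x))|$ is at most a constant times the right side of (6). Let $\mathcal L_t$ be the objective for the single example $(x_t,y_t)$, with one extra example drawn for $t=T+1$.

**Theorem 3.** *Let $\delta\in(0,1)$ and $E=\sum_tp_t\epsilon_t^2+6\log(e/\delta)/M+16/T^2$.*

*(a) With probability at least $1-\delta$, every $\pi$ with $\mathrm{KL}(\pi\|\nu)<\infty$ satisfies*
$$\sum_tp_t\big(\mathcal L_t(\pi_t)-\mathcal L_t(\pi)\big)\le E+\frac{2\lambda\,\mathrm{KL}(\pi\|\nu)+32/\lambda}{T}.$$

*(b) With probability at least $1-2\delta$,*
$$\sum_tp_t\big(\mathcal L(\pi_t)-\inf\mathcal L\big)\le2E+\frac{256\log(e/\delta)}{\lambda T}.$$

Theorem 4 of NSNW is printed with $\mathcal L$, but its proof treats $\mathcal L_t$ and weights the sampling errors by $p_t$. Part (a) is that statement with the errors squared. Part (b) gives the version with $\mathcal L$, at the price of a factor $\log(e/\delta)$ in the last term. Some dependence on $\delta$ is unavoidable there, since all the examples may coincide.

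The counterpart of their Theorem 5 controls the returned network.

**Theorem 4.** *With probability at least $1-\delta$,*
$$\sup_x\big|(\hat\rho_{\hat t}-\pi_{\hat t})(h(\cdot,x))\big|\le\epsilon_{\hat t}+\frac{2b^2BK'+\sqrt{2\log(2/\delta)}}{\sqrt M}.$$

Both theorems are proved in Appendix B.

## 5 Particle Stochastic Dual Coordinate Ascent

**Algorithm description.** The data distribution is now uniform on $n$ examples. Write $h_i=h(\cdot,x_i)$, $\ell_i=\ell(\cdot,y_i)$ and $\beta=1/(n\lambda)$, and let $\ell_i^*$ be the convex conjugate of $\ell_i$. For $g\in\mathbb R^n$ put
$$G_g=\beta\sum_ig_ih_i,\qquad\pi_g=\nu^{G_g},\qquad\mathcal D(g)=-\frac1n\sum_i\ell_i^*(g_i)-\lambda\log\nu(e^{-G_g}).$$
Call $g$ *admissible* if $g_i\in\ell_i'([-1,1])$ for every $i$. In that case $G_g$ has the form (4). The initialization rule of NSNW makes $g^{(0)}$ admissible.

Stage $T=0,\dots,T_{\rm end}-1$ begins by drawing $M_T$ independent particles, each by $J_T$ steps of (5) with step size $\eta_T$ and target $\pi_{g^{(\tilde nT)}}$. Let $\rho_T$ be their law given the past, and $\hat\rho_T$ their empirical measure. The stage then makes $\tilde n$ updates. Each update picks a uniform index $i$ and replaces $g_i$ by
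$$g_i^+=\operatorname*{argmax}_v\Big\{-\ell_i^*(v)+\hat z\,(v-g_i)-\frac\beta2(v-g_i)^2\Big\}.\tag{7}$$
Here $\hat z$ is the reweighted particle estimate of $\pi_g(h_i)$:
$$\hat z=\frac{\hat\rho_T(h_iw_u)}{\hat\rho_T(w_u)},\qquad w_u=\exp\Big(\sum_{j=1}^nu_jh_j\Big),\qquad u=\beta\big(g^{(\tilde nT)}-g\big).\tag{8}$$

**Convergence analysis.** Set $h_0=1$ and
$$r=\frac{\tilde n}{1+n\lambda},\qquad\tilde s=\lambda r,\qquad\mathcal F=\{h_iw_u:\ 0\le i\le n,\ \|u\|_1\le2r\}.$$
Let $\varepsilon_T>0$ be any deterministic bound on $\sup_{\phi\in\mathcal F}|(\rho_T-\pi_{g^{(\tilde nT)}})(\phi)|$. Members of $\mathcal F$ are bounded by $e^{2r}$ and are $O((1+2r)e^{2r})$-Lipschitz for $\|\cdot\|_-$. The iterates remain admissible (Lemma 7), so Theorem 2 allows the choice
$$\varepsilon_T=O(e^{4r})\,K\big(e^{-\eta_TJ_T/K}+\sqrt{\eta_T}+\sqrt{\mu_{N+1}}\big).\tag{9}$$

Let $\omega$ be the collection of all Gaussian variables used by the sampler. It is independent of the chosen indices.

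**Theorem 5 (main theorem).** *Let $\delta\in(0,1)$ and $\hat C_1=\frac19e^{-5r-\tilde s/2}$. Suppose that every stage satisfies*
$$\varepsilon_T\le\hat C_1e^{-\tilde sT/2},\qquad M_T\ge\varepsilon_T^{-2}\log(4n/\delta).$$
*Then there is an event $\mathcal E$, determined by $\omega$ and of probability at least $1-\delta$, on which the output $\hat g=g^{(\tilde nT_{\rm end})}$ satisfies*
$$\mathbb E\big[\mathcal L(\pi_{\hat g})-\mathcal D(\hat g)\,\big|\,\omega\big]\le\Big(n+\frac1\lambda\Big)(T_{\rm end}+2)\,e^{-\tilde sT_{\rm end}}.$$

**Corollary 6 (Theorem 7 of NSNW).** *Let $B_1>0$ and $\hat C_2=\exp(c\tilde n/(n\lambda))$, where $c=4B_1$ as in their statement or $c=8$ as in their appendix. Suppose that $\varepsilon_T\le\hat C_1e^{-\tilde sT/2}$ and $M_T\ge\hat C_2^2\varepsilon_T^{-2}\log(4nT_{\rm end}/\delta)$ in every stage, and that*
$$T_{\rm end}\ge2\frac n{\tilde n}\Big(1+\frac1{n\lambda}\Big)\log\Big(\Big(n+\frac1\lambda\Big)\frac{B_1+2+(1-e^{-\tilde s})^{-1}}{\epsilon_P}\Big).$$
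*Then $\mathbb E[\mathcal L(\pi_{\hat g})-\mathcal D(\hat g)\mid\mathcal E]\le\epsilon_P$ and $\mathbb P(\mathcal E)\ge1-\delta$. Moreover, uniformly in $n$, $\tilde n$ and $\lambda$ bounded above,*
$$\hat C_1^{-1}=O\Big(\lambda^{-1/2}\frac{\hat C_2}{1+1/(n\lambda)}\exp\frac{\tilde n(2\hat C_2+1)}{n\lambda+1}\Big).\tag{10}$$

The proofs are in Appendix C. The error $\epsilon_C^{(\tilde nT)}$ of NSNW refers to a class of test functions containing $\mathcal F$, so it is also a valid $\varepsilon_T$. Their derivation of (10) likewise treats $\lambda$ as bounded above, while Theorem 5 holds for all $\lambda>0$. For fixed $n,\tilde n,\lambda_1,\lambda$, Theorem 5 and (9) give a total of $O(\epsilon_P^{-1}\log^2(1/\epsilon_P))$ Langevin iterations, the complexity they report.

## 6 Conclusion

The convergence of P-SDCA can be proved without comparing its iterates with those of an ideal run. Each step makes the usual progress up to the square of an estimation error, and one uniform bound controls this error for a whole stage. For the sampler, a diffusion that shares the drift of the numerical chain reduces the discretization analysis to a linear recursion. The exponential dependence of the sampling cost on $1/\lambda$ remains, as in NSNW.

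# Appendix

## A Proofs for Section 3

*Proof of Theorem 2.* We write $\lesssim$ for inequality up to a factor $Ce^{C/\lambda}$. Put $a_j=\lambda_1/\mu_j$ and $a=\min\{1,\min_ja_j\}$, so that $1/a\le C(1+\lambda_1^{-1})$.

We have $|\langle v,x\rangle|\le B\|v\|_-$ and $|v_0|\le\mu_0^{-1/2}\|v\|_-$. Thus (A3) and (4) give $|G|\le4/\lambda$ and, for some $L\le C/\lambda$,
$$\|\nabla G\|\le L,\qquad|G(v)-G(v')|+\|\nabla G(v)-\nabla G(v')\|\le L\|v-v'\|_-.$$

Realize $\sqrt\eta\,\zeta_k$ as the increments of a Brownian motion $W$ on $\mathcal H_N$. Let $\nu_N$ be the projection of $\nu$ onto $\mathcal H_N$. Draw $Y_0\sim\nu_N$ independently of $X_0$ and $W$, and define
$$dY_t=-\big(AY_t+P_N\nabla G(X_{\lfloor t/\eta\rfloor})\big)dt+\sqrt2\,dW_t.\tag{11}$$
The nonlinear term is evaluated along the numerical chain, so it cancels when we subtract (5).

**Step 1: $Y$ stays close to $X$.** The coordinate $Y^j$ is the sum of a stationary Ornstein–Uhlenbeck process and a function $U$ with $U_0=0$ and $|U'+a_jU|\le L$. The first summand has mean square increments at most $2|t-t'|$. The second satisfies $|a_jU|\le L$, hence $|U'|\le2L$. Therefore
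$$\|Y^j_t-Y^j_{t'}\|_{L^2}\le\chi:=(2+2L)\sqrt\eta\qquad(|t-t'|\le\eta).$$
For $\xi_k=Y^j_{k\eta}-X^j_k$, subtracting (5) from (11) gives
$$(1+\eta a_j)\,\xi_{k+1}=\xi_k+a_j\int_{k\eta}^{(k+1)\eta}\big(Y^j_{(k+1)\eta}-Y^j_t\big)\,dt.$$
By induction, $\|\xi_k\|_{L^2}\le\chi+(1+\eta a_j)^{-k}\|\xi_0\|_{L^2}$. Here $\mathbb E\xi_0^2=\mu_j+1/a_j$, and $(1+\eta a_j)^{-k}\le e^{-a\eta k/2}$ because $\eta a\le1$. Squaring and summing with the summable weights $\mu_j$, we obtain
$$\mathbb E\|Y_t-X_{\lfloor t/\eta\rfloor}\|_-^2\lesssim\eta+a^{-1}e^{-at}.\tag{12}$$
Also $\|X_k^j\|_{L^2}\le a_j^{-1/2}+L/a_j+\|\xi_k\|_{L^2}\le C(1+L)/a$, which proves the moment bound.

**Step 2: $Y$ approaches the Gibbs measure.** Let $\pi_N=(\nu_N)^G$. The Gaussian log-Sobolev inequality (Gross, 1975) and its stability under bounded perturbations (Holley and Stroock, 1987) give, for every smooth probability density $q$ on $\mathcal H_N$,
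$$I(q):=\int\Big\|\nabla\log\frac q{\pi_N}\Big\|^2q\ \ge\ 2\alpha\,\mathrm{KL}(q\|\pi_N),\qquad\alpha=ae^{-8/\lambda}.$$

Let $q_t$ be the density of $Y_t$, and put $H(t)=\mathrm{KL}(q_t\|\pi_N)$. The vector $Y_t$ is the sum of the nondegenerate Gaussian $e^{-tA}Y_0$ and an independent sub-Gaussian vector. Hence, locally uniformly in $t$, the density $q_t$ has a Gaussian lower bound, and it and its spatial derivatives have Gaussian decay. This makes $H$ continuous, and justifies differentiating and integrating by parts between grid times.

The drift in (11) equals $\nabla\log\pi_N(Y_t)+v_t$, where $v_t=P_N(\nabla G(Y_t)-\nabla G(X_{\lfloor t/\eta\rfloor}))$. By Itô's formula,
$$\partial_tq_t=\operatorname{div}\Big(q_t\nabla\log\frac{q_t}{\pi_N}-q_t\,\mathbb E[v_t\mid Y_t=\cdot\,]\Big).$$
Using $xy\le\frac34x^2+\frac13y^2$, we get
$$H'=-I(q_t)+\mathbb E\Big\langle\nabla\log\frac{q_t}{\pi_N}(Y_t),v_t\Big\rangle\le-\frac\alpha2H+\frac{L^2}3\,\mathbb E\|Y_t-X_{\lfloor t/\eta\rfloor}\|_-^2.$$
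Since $H(0)\le8/\lambda$, integration with (12) yields $H(t)\lesssim a^{-2}(\eta+e^{-\alpha t/2})$. Pinsker's inequality and (12) now give
$$|\mathbb E\phi(X_k)-\pi_N(\phi)|\le\mathbb E\|X_k-Y_{k\eta}\|_-+\sqrt{2H(k\eta)}\lesssim a^{-1}\big(\sqrt\eta+e^{-\alpha\eta k/4}\big).$$

**Step 3: removing the projection.** We obtain $\pi_N(\phi)$ from $\nu^G(\phi)=\nu(\phi e^{-G})/\nu(e^{-G})$ by composing both integrands with $P_N$. Their Lipschitz constants for $\|\cdot\|_-$ are $\lesssim1$, and both denominators are at least $e^{-4/\lambda}$. Hence
$$|\pi_N(\phi)-\nu^G(\phi)|^2\lesssim\mathbb E_\nu\|\theta-P_N\theta\|_-^2=\sum_{j>N}\frac{\mu_j^2}{\lambda_1}\lesssim\frac{\mu_{N+1}}{\lambda_1}.$$
Together with Step 2, this proves (6). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

(a) Abbreviate $\mathrm{KL}(\pi)=\mathrm{KL}(\pi\|\nu)$. Put $\pi_1=\nu$ and $F_t(\pi)=\sum_{s\le t}s\,\pi(f_s)+\lambda V_t\mathrm{KL}(\pi)$. By (1), $F_t(\pi)=F_t(\pi_{t+1})+\lambda V_t\mathrm{KL}(\pi\|\pi_{t+1})$. Using (1), (2) and $|f_t|\le4$,
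$$\begin{aligned}F_t(\pi_{t+1})-F_{t-1}(\pi_t)&=\lambda(t+1)\mathrm{KL}(\pi_{t+1})+t\,\pi_{t+1}(f_t)+\lambda V_{t-1}\mathrm{KL}(\pi_{t+1}\|\pi_t)\\&\ge\lambda(t+1)\mathrm{KL}(\pi_{t+1})+t\,\pi_t(f_t)-16/\lambda.\end{aligned}$$
Sum over $1\le t\le T+1$, and use $F_{T+1}(\pi_{T+2})\le F_{T+1}(\pi)$ to get
$$\sum_{t=2}^{T+1}t\big[(\pi_t-\pi)(f_t)+\lambda\mathrm{KL}(\pi_t)-\lambda\mathrm{KL}(\pi)\big]\le8+\lambda(T+3)\mathrm{KL}(\pi)+\frac{16(T+1)}\lambda.\tag{13}$$

Let $z_t,\hat z_t,z$ be the predictions at $x_t$ of $\pi_t,\hat\rho_t,\pi$. Smoothness and convexity at $\hat z_t$ give
$$\ell(z_t,y_t)-\ell(z,y_t)\le(\pi_t-\pi)(f_t)+\tfrac12(z_t-\hat z_t)^2\le(\pi_t-\pi)(f_t)+\epsilon_t^2+\xi_t^2,$$
where $\xi_t=(\hat\rho_t-\rho_t)(h(\cdot,x_t))$. For $q=\log(e/\delta)$, (3) gives $\|\sum_tp_t\xi_t^2\|_{L^q}\le2q/M$. By Markov's inequality, this sum is at most $6q/M$ with probability at least $1-\delta$. Dividing (13) by $T(T+3)/2$ proves (a).

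(b) By Pinsker's inequality,
$$\mathcal L\big(\tfrac{\pi+\pi'}2\big)\le\tfrac12\mathcal L(\pi)+\tfrac12\mathcal L(\pi')-\tfrac\lambda8\|\pi-\pi'\|_1^2.$$
Minimizing sequences are therefore Cauchy in $L^1(\nu)$, and lower semicontinuity gives a minimizer $\pi_*$. The same inequality gives $\|\pi_t-\pi_*\|_1^2\le4d_t/\lambda$, where $d_t=\mathcal L(\pi_t)-\mathcal L(\pi_*)$. Comparison with $\nu$ gives $\lambda\mathrm{KL}(\pi_*)\le4\sqrt{2\mathrm{KL}(\pi_*)}$, so $\lambda\mathrm{KL}(\pi_*)\le32/\lambda$.

The variables $m_t=d_t-\mathcal L_t(\pi_t)+\mathcal L_t(\pi_*)$ are martingale differences. The two losses in $m_t$ differ by at most $4\|\pi_t-\pi_*\|_1\le8\sqrt{d_t/\lambda}$. Hence (2) gives $\mathbb E[e^{v(m_t-d_t/2)}\mid\text{past}]\le1$ for $0\le v\le\lambda/64$.

Take $v=\lambda Tp_t/128$, multiply over $t$, and apply Markov's inequality. With probability at least $1-\delta$,
$$\sum_tp_t(m_t-d_t/2)\le\frac{128\log(1/\delta)}{\lambda T}.$$
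Adding (a) with $\pi=\pi_*$ and doubling proves (b). ∎

### B.2 Proof of Theorem 4

Condition on $\hat t=t$ and on the history before the particles $\theta_1,\dots,\theta_M$ of $\hat\rho_t$ are drawn. Each map $v\mapsto\sigma_1(\langle\theta_m,e_0\rangle)\sigma_2(v)$ is $b^2$-Lipschitz. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9), with independent signs $s_m$, give
$$\mathbb E\sup_x\pm(\hat\rho_t-\rho_t)(h(\cdot,x))\le2b^2\,\mathbb E\sup_x\Big\langle\frac1M\sum_ms_m\theta_m,x\Big\rangle\le\frac{2b^2BK'}{\sqrt M}.$$
Changing one particle changes the supremum on the left by at most $2/M$. Apply McDiarmid's inequality to both signs and add $\epsilon_t$. ∎

## C Proofs for Section 5

### C.1 Auxiliary results

Applying (1) to $G_g$ gives the gap identity (compare Nitanda et al., 2022)
$$\mathcal L(\pi)-\mathcal D(g)=\frac1n\sum_i\big[\ell_i(\pi(h_i))+\ell_i^*(g_i)-g_i\pi(h_i)\big]+\lambda\,\mathrm{KL}(\pi\|\pi_g).$$
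Every term on the right is nonnegative. Write $\gamma_i(g)$ for the $i$-th bracket at $\pi=\pi_g$, and put $\mathcal D^*=\sup\mathcal D$. Then
$$\mathcal D^*-\mathcal D(g)\le\mathrm{Gap}(g):=\mathcal L(\pi_g)-\mathcal D(g)=\frac1n\sum_i\gamma_i(g).\tag{14}$$
Let $\tau=(n+1/\lambda)^{-1}$, so that $\tilde s=\tilde n\tau$.

**Lemma 7 (one inexact step).** *Let $g$ be admissible, and obtain $g^+$ from (7) with any index $i$ and any $\hat z\in[-1,1]$. Then $g^+$ is admissible, $\beta|g_i^+-g_i|\le2/(1+n\lambda)$, and*
$$\mathcal D(g^+)-\mathcal D(g)\ge\tau\Big[\gamma_i(g)-\tfrac12\big(\hat z-\pi_g(h_i)\big)^2\Big].$$

*Proof.* Write $d=g_i^+-g_i$ and $g_i=\ell_i'(v)$ with $|v|\le1$. Optimality in (7) says that $g_i^+=\ell_i'(v^+)$ for $v^+=\hat z-\beta d$. Thus
$$\hat z-v=(v^+-v)+\beta d.$$
Since $\ell_i'$ is nondecreasing and 1-Lipschitz, the two summands cannot have opposite signs, and $|d|\le|v^+-v|$. So $v^+$ lies between $v$ and $\hat z$, and $(1+\beta)|d|\le2$. This proves the first two claims.

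Put $z=\pi_g(h_i)$, $s=1/(1+\beta)=n\tau$, and
$$Q_z(t)=\ell_i^*(g_i)-\ell_i^*(g_i+t)+zt-\beta t^2/2.$$
By (2) with $\rho=\pi_g$ and $G=\beta dh_i$, we have $n(\mathcal D(g^+)-\mathcal D(g))\ge Q_z(d)$.

The function $\ell_i^*$ is 1-strongly convex, so $Q_{\hat z}$ is $(1/s)$-strongly concave. Its maximizer is $d$. For every $t$, therefore,
$$Q_z(d)\ge Q_z(t)+(z-\hat z)(d-t)+\frac{(d-t)^2}{2s}\ge Q_z(t)-\frac s2(z-\hat z)^2.$$
Choose $t=s(y-g_i)$ with $y=\ell_i'(z)$. Strong convexity of $\ell_i^*$ gives
$$Q_z(t)\ge s\big[\ell_i^*(g_i)-\ell_i^*(y)+z(y-g_i)\big]+\frac{s(1-s)-\beta s^2}2(y-g_i)^2=s\,\gamma_i(g),$$
because $1-s=\beta s$ and $\ell_i^*(y)=zy-\ell_i(z)$. Dividing by $n$ finishes the proof. ∎

The vector $u$ in (8) depends on the particles. We handle this dependence by bounding the estimation error for all $u$ at once.

**Lemma 8 (reweighting).** *Let $\rho,\pi$ be probability measures with $|(\rho-\pi)(\phi)|\le\varepsilon$ for all $\phi\in\mathcal F$. Let $p\ge\log(4n)$, and let $\hat\rho$ be the empirical measure of $M\ge p/\varepsilon^2$ independent draws from $\rho$. Then*
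$$\Delta:=\sup_{i,\ \|u\|_1\le2r}\Big|\frac{\hat\rho(h_iw_u)}{\hat\rho(w_u)}-\frac{\pi(h_iw_u)}{\pi(w_u)}\Big|\qquad\text{satisfies}\qquad\|\Delta\|_{L^{2p}}\le7e^{5r}\varepsilon.$$

*Proof.* Call the first ratio $\hat z$, so that $|\hat z|\le1$. The difference of the ratios is $(\hat\rho-\pi)((h_i-\hat z)w_u)/\pi(w_u)$, and $w_u\ge e^{-2r}$. Hence
$$\Delta\le2e^{2r}(\varepsilon+S),\qquad S=\sup_{\phi\in\mathcal F}|(\hat\rho-\rho)(\phi)|.$$

Let $S_k$ be the maximum of $|(\hat\rho-\rho)(h_{i_1}\cdots h_{i_k})|$ over the $(n+1)^k$ choices of indices in $\{0,\dots,n\}$. Apply (3) with $q=2pk$, and bound the maximum of the $q$-th powers by their sum:
$$\|S_k\|_{L^{2p}}\le\|S_k\|_{L^{2pk}}\le(n+1)^{1/(2p)}\sqrt{2pk/M}\le\sqrt{6k}\,\varepsilon.$$
Expanding the exponential $w_u$ gives $S\le\sum_{k\ge0}(2r)^kS_{k+1}/k!$. By Minkowski's inequality and Jensen's inequality for the Poisson distribution,
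$$\|S\|_{L^{2p}}\le\sqrt6\,\varepsilon\sum_{k\ge0}\frac{(2r)^k}{k!}\sqrt{k+1}\le\sqrt6\,\varepsilon\,e^{2r}\sqrt{1+2r}\le\sqrt6\,e^{3r}\varepsilon.$$
The claim follows because $2(1+\sqrt6)<7$. ∎

### C.2 Proof of Theorem 5

By Lemma 7, all iterates are admissible, and $\|u\|_1\le2r$ in (8). Moreover,
$$\pi_g(h_i)=\frac{\pi_{g^{(\tilde nT)}}(h_iw_u)}{\pi_{g^{(\tilde nT)}}(w_u)}.$$
So every estimation error in stage $T$ is at most $\Delta_T$, the variable of Lemma 8 for $\hat\rho_T$ and $\pi_{g^{(\tilde nT)}}$. Applying that lemma conditionally on the earlier stages, with $p=\log(4n/\delta)$, gives
$$\|\Delta_T^2\|_{L^p}\le49e^{10r}\varepsilon_T^2\le\tfrac{49}{81}e^{-\tilde s(T+1)}.\tag{15}$$

Given $\omega$, the indices are still independent and uniform. Put $R_t=\mathbb E[\mathcal D^*-\mathcal D(g^{(t)})\mid\omega]$. Averaging Lemma 7 over the index and using (14), we find for each step $t$ of stage $T$ that
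$$R_{t+1}\le(1-\tau)R_t+\frac\tau2\,\mathbb E[\Delta_T^2\mid\omega].$$
Over a whole stage, this gives $R_{\tilde n(T+1)}\le e^{-\tilde s}R_{\tilde nT}+\frac12\mathbb E[\Delta_T^2\mid\omega]$.

If $g_i=\ell_i'(v)$ with $|v|\le1$, and $z=\pi_g(h_i)$, then
$$\gamma_i(g)=\ell_i(z)-\ell_i(v)-\ell_i'(v)(z-v)\le2.$$
Hence $R_0\le2$. Averaging Lemma 7 over $i$ with the exact value $\hat z=\pi_g(h_i)$ also shows that $\tau\,\mathrm{Gap}(g)\le\mathcal D^*-\mathcal D(g)$ for admissible $g$. Therefore
$$\tau\,\mathbb E[\mathrm{Gap}(\hat g)\mid\omega]\le2e^{-\tilde sT_{\rm end}}+Z,\qquad Z=\frac12\sum_{T=0}^{T_{\rm end}-1}e^{-\tilde s(T_{\rm end}-1-T)}\,\mathbb E[\Delta_T^2\mid\omega].$$

Conditional expectation contracts $L^p$, and $49/162<1/e$. So (15) gives $\|Z\|_{L^p}\le e^{-1}T_{\rm end}e^{-\tilde sT_{\rm end}}$. By Markov's inequality, the event
$$\mathcal E=\{Z\le T_{\rm end}e^{-\tilde sT_{\rm end}}\}$$
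has probability at least $1-e^{-p}\ge1-\delta$. The asserted bound holds on $\mathcal E$. ∎

### C.3 Proof of Corollary 6

Since $\hat C_2\ge1$, the hypotheses of Theorem 5 hold. As $\mathcal E$ is determined by $\omega$, its bound also holds for $\mathbb E[\mathrm{Gap}(\hat g)\mid\mathcal E]$. From $Te^{-\tilde sT/2}\le1/\tilde s\le(1-e^{-\tilde s})^{-1}$ we get
$$(T+2)e^{-\tilde sT}\le\big(2+(1-e^{-\tilde s})^{-1}\big)e^{-\tilde sT/2}.$$
The factor before the logarithm in the condition on $T_{\rm end}$ equals $2/\tilde s$, so the conditional expected gap is at most $\epsilon_P$.

Finally, $\hat C_2\ge1+c\tilde n\beta$ implies both $\hat C_2\ge\min\{1,c\}(1+\beta)$ and $\hat C_2\ge1+cr$. The expression inside $O(\cdot)$ in (10) is thus at least $\min\{1,c\}\lambda^{-1/2}e^{3r+2cr^2}$. For bounded $\lambda$, this dominates $\hat C_1^{-1}=9e^{(5+\lambda/2)r}$ up to a constant, uniformly in $r\ge0$. ∎
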